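# Sharp Visibility Graph Bounds for Planar Weber Problems with Polygonal Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Weber problem with barriers a new facility is placed in the plane so as to minimize a weighted sum of distances to existing facilities, where all paths have to avoid certain regions. We consider pairwise disjoint polygonal barriers and distances derived from an arbitrary norm.

A simple upper bound is obtained by admitting only the nodes of the visibility graph, that is, the existing facilities and the vertices of the barriers. We ask how much the barriers can increase the relative error of this bound.

In the worst case they do not increase it at all. For every norm, every choice of positive weights and every set of such barriers, the worst-case ratio of the bound to the optimum is the same as in the empty plane. We prove that this ratio is at most $3/2$ for every norm, and that its supremum over all weights equals $3/2$ exactly if the unit ball is a parallelogram. For block norms this supremum is attained with at most one existing facility in each fundamental direction.

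## 1 Introduction

Continuous location problems are often replaced by problems with a finite list of candidate sites. A list that is certain to contain an optimal site may be long. For a short list one would like to know how much can be lost.

Both kinds of list appear in Hamacher and Klamroth 2000 [8]. For block norms with $\delta$ fundamental directions, $M$ existing facilities and convex polyhedral barriers with $P$ vertices, they find an optimal location among $O((M+P)^2\delta^2)$ grid points. This extends the rectilinear result of Larson and Sadiq 1983 [12]. They also obtain an upper bound from the $M+P$ nodes of the visibility graph (see also Klamroth 2002 [11, Chapter 4]), and argue by enlarging a triangle that this bound carries no guarantee of quality. That example concerns the absolute error. The ratio of the bound to the optimum is at most $2$, as in any metric space, and we know of no better guarantee in the presence of barriers. In this paper we ask how the best possible guarantee depends on the barriers and on the norm.

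Without barriers the nodes are just the existing facilities, and the worst-case ratio is called the *star Steiner ratio*. Fekete and Meijer 2000 [6] showed that it equals $3/2$ in the rectilinear plane, and Giarlotta and Ursino 2012 [7] treated rectilinear spaces of all dimensions. For the Euclidean plane Fekete and Meijer conjectured the value $4/\pi$, and Dumitrescu, Tóth and Xu 2008 [5] proved the upper bound $1.3631$. These results do not apply directly to barrier problems, where two existing facilities may both be visible from the optimal location and yet be hidden from each other.

We prove three results.

- For every norm and every set of pairwise disjoint polygonal barriers, convex or not, the worst-case ratio of the visibility graph bound equals the star Steiner ratio of the norm (Theorems 1 and 2).
- The star Steiner ratio of every normed plane lies between $4/\pi$ and $3/2$. It equals $3/2$ exactly for parallelogram norms, and it exceeds $4/\pi$ unless the unit ball is an ellipse (Theorem 3). We do not treat the Euclidean conjecture itself.
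- For a block norm this ratio is attained by a problem with at most $\delta$ existing facilities, placed in the fundamental directions from the optimal location (Theorem 4).

Several of our tools come from earlier work. Cutting shortest paths at their first node is taken from Butt and Cavalier 1996 [3], from [8] and from Klamroth 2001 [10]. Existing facilities are moved radially towards the optimal location in [5, 6]. Weights maximizing a mean distance were studied by Björck 1956 [2] and Wolf 1997 [15]. The main new step is to choose the radial positions so that the objective function is small on their whole convex hull, and then to dilate this hull until it meets a node.

Section 2 introduces the problem. In Section 3 the barriers are eliminated from the worst-case analysis. Section 4 deals with arbitrary norms and Section 5 with block norms. In the classification used in [8], the problems with and without barriers are $1/P/\mathcal B/\gamma_{\mathcal B}/\sum$ and $1/P/\bullet/\gamma/\sum$.

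## 2 Barrier problems and the visibility graph

Let $\|\cdot\|$ be a norm on $\mathbb R^2$ with unit ball $U$, and let $\gamma(X,Y):=\|Y-X\|$. If $U$ is a polygon, the norm is a *block norm* and the vertices $d_1,\dots,d_\delta$ of $U$ are its *fundamental directions*.

A *polygonal barrier* is a set which is the closure of its interior and whose boundary consists of finitely many *edges* (segments, half-lines or lines) meeting only in common endpoints. The endpoints of the edges are its *vertices*. Barriers need not be convex or bounded. Let $\mathcal B$ be the union of finitely many pairwise disjoint polygonal barriers, possibly none, and let $\mathcal P(\mathcal B)$ be the set of their vertices. The feasible region is
$$F:=\mathbb R^2\setminus\operatorname{int}(\mathcal B).$$
Along the relative interior of an edge the barrier lies on one fixed side. Near any point of $F$ other than a vertex, $F$ is a disc or a half-disc, and hence convex.

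A path is *permitted* if it lies in $F$. The distance $\gamma_{\mathcal B}(X,Y)$ is the least $\gamma$-length of a permitted path from $X$ to $Y$, and is infinite if there is no such path. We call $Y$ *visible* from $X$ if $[X,Y]\subseteq F$.

The existing facilities $Ex_1,\dots,Ex_M$, not necessarily distinct, lie in one component of $F$. Their positive weights $w=(w_1,\dots,w_M)$ are normalized to have sum $1$. The objective function is
$$f_{\mathcal B}(X):=\sum_{m=1}^M w_m\gamma_{\mathcal B}(X,Ex_m),\qquad X\in F,$$
and its optimal value is $z^*_{\mathcal B}$. Without barriers we write $f$ and $z^*$.

The following property is standard (see [8, Lemma 1] and [11]). We include a proof for the present setting.

**Lemma 1** *Any two points in the same component of $F$ are joined by a $\gamma$-shortest permitted path which is polygonal and bends only at points of $\mathcal P(\mathcal B)$.*

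**Proof:** Among the $\gamma$-shortest permitted paths choose one of least Euclidean length. It exists by the Arzelà–Ascoli theorem and the lower semicontinuity of both lengths. It has no loops, so it visits each vertex at most once. Near any other point $F$ is convex, and a short subarc can be replaced by its chord without increasing the $\gamma$-length. By the choice of the path, every such subarc is already straight. □

The *visibility graph* $G$ has the node set $V(G):=\{Ex_1,\dots,Ex_M\}\cup\mathcal P(\mathcal B)$. Mutually visible nodes are joined by an edge whose length is their $\gamma$-distance. By Lemma 1 the network distances in $G$ agree with $\gamma_{\mathcal B}$. Hence the bound of [8, Lemma 3] is
$$z_G:=\min_{V\in V(G)}f_{\mathcal B}(V)\ \ge\ z^*_{\mathcal B}.$$

Let $\rho(\gamma,w)$ be the smallest number $c\ge1$ such that
$$\min_j f(Ex_j)\le c\,z^*$$
for all problems *without barriers* that have the weights $w$. The *star Steiner ratio* is $\rho(\gamma):=\sup_{M,w}\rho(\gamma,w)$. Choosing the existing facility nearest to an optimal location shows $\rho(\gamma)\le2$. Equal weights, as used in [5, 6], lead to the same supremum by repetition of points and continuity.

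If only the existing facilities are admitted as sites, barriers do make the worst case as bad as in a general metric space.

**Example 1** Place $M\ge2$ existing facilities of equal weight at distinct points of $\partial U$. Between any two consecutive ones choose a unit vector $y$, and enclose the segment $\{ty:\varepsilon\le t\le2\}$ in the interior of a thin rectangular barrier. The rectangles can be taken pairwise disjoint and disjoint from the segments $[0,Ex_m]$, so that $f_{\mathcal B}(0)=1$. A permitted path between two existing facilities has to leave the ring $\varepsilon\le\|Y\|\le2$. Therefore $f_{\mathcal B}(Ex_j)\ge(2-2\varepsilon)(1-1/M)$ for every $j$.

The next section shows that the vertices of the barriers always make up for this loss.

## 3 Reduction to problems without barriers

Let $u=(u_1,\dots,u_M)$ be a sequence of unit vectors, and let $w\ge0$ have sum $1$. For radii $r\in\mathbb R_+^M$ set
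$$g_j(r):=\sum_{m=1}^M w_m\|r_mu_m-r_ju_j\|,\qquad j=1,\dots,M,$$
and define
$$\lambda(u,w):=\min\Big\{\max\{1,g_1(r),\dots,g_M(r)\}\ :\ r\in\mathbb R^M_+,\ \sum_{m=1}^M w_mr_m=1\Big\}.\tag{1}$$
An index $m$ with $w_m=0$ can be deleted without changing this value, because $r_m=0$ gives $g_m(r)=1$ and the other $g_j$ do not depend on $r_m$. For positive weights the admissible radii form a compact set, so the minimum is attained.

The definition of $\lambda$ involves the worst of the points $r_ju_j$, while that of $\rho$ involves the best existing facility. The next lemma connects the two.

**Lemma 2** *Let $w$ be positive. If $\lambda(u,w)>1$, then every minimizer $r$ in (1) satisfies*
$$g_1(r)=\dots=g_M(r)=\lambda(u,w).$$
*In all cases $\lambda(u,w)\le\rho(\gamma,w)$.*

**Proof:** Let $\lambda:=\lambda(u,w)>1$ and suppose that $g_k(r)<\lambda$. Increase $r_k$ by a small $\varepsilon>0$. Then $g_k$ stays below $\lambda$, and every other $g_j$ grows by at most $w_k\varepsilon$. Dividing all radii by $1+w_k\varepsilon$ gives an admissible vector whose value in (1) is at most
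$$\frac{\lambda+w_k\varepsilon}{1+w_k\varepsilon}<\lambda,$$
a contradiction.

Thus the problem without barriers with $Ex_m=r_mu_m$ has $f(Ex_j)=\lambda$ for all $j$ and $z^*\le f(0)=1$. This gives $\lambda\le\rho(\gamma,w)$, which is trivial if $\lambda=1$. □

The geometry of the barriers enters through the following observation.

**Lemma 3** *Let $A_1,\dots,A_M$ be visible from $X\in F$. If $K:=\operatorname{conv}\{X,A_1,\dots,A_M\}$ contains no point of $\mathcal P(\mathcal B)$, then $K\subseteq F$.*

**Proof:** If $K$ has empty interior, it is the union of the segments $[X,A_m]$. So let $\operatorname{int}(K)\ne\emptyset$.

Suppose that an edge $e$ of a barrier meets $\operatorname{int}(K)$, and let $L$ be the line through $e$. The segment $L\cap K$ meets $e$ and contains no endpoint of $e$, so it lies in the relative interior of $e$. Let $H$ be the open side of $L$ on which the barrier borders $e$. Each open side of $L$ contains one of the points $X,A_1,\dots,A_M$. Hence some segment $[X,A_m]$ has exactly one endpoint in $H$. It meets $L$ in a point of $L\cap K$, and its nearby points in $H$ belong to $\operatorname{int}(\mathcal B)$. This contradicts visibility.

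The connected set $\operatorname{int}(K)$ therefore misses $\partial\mathcal B$, and lies either in $\operatorname{int}(\mathcal B)$ or outside $\mathcal B$. Since $X$ is not a vertex, $F$ is convex near $X$ and contains $X+\varepsilon(K-X)$ for small $\varepsilon>0$. This excludes the first case. As $F$ is closed, $K\subseteq F$. □

**Theorem 1** *For every $X\in F$ with $f_{\mathcal B}(X)<\infty$ there are a node $V\in V(G)$ visible from $X$ and a sequence $u$ of unit vectors such that*
$$f_{\mathcal B}(V)\ \le\ \lambda(u,w)\,f_{\mathcal B}(X)\ \le\ \rho(\gamma,w)\,f_{\mathcal B}(X).$$

**Proof:** The second inequality is Lemma 2. For the first we may assume that $X$ is not a node and that $X=0$. By Lemma 1 there is for each $m$ a node $I_m\neq0$, visible from $0$, with
$$\gamma_{\mathcal B}(0,Ex_m)=\|I_m\|+\gamma_{\mathcal B}(I_m,Ex_m).$$
Let $u_m:=I_m/\|I_m\|$ and $\lambda:=\lambda(u,w)$, let $r$ be a minimizer in (1), and put
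$$K:=\operatorname{conv}\{0,r_1u_1,\dots,r_Mu_M\},\qquad h(Y):=\sum_{m=1}^M w_m\|r_mu_m-Y\|.$$
We have $h(0)=1\le\lambda$ and $h(r_ju_j)=g_j(r)\le\lambda$. Since $h$ is convex,
$$h(Y)\le\lambda\qquad\text{for all }Y\in K.\tag{2}$$

Let $t_0:=\min\{\|I_m\|/r_m:r_m>0\}$. For $0\le t\le t_0$ the point $tr_mu_m$ lies on $[0,I_m]$ and is visible from $0$. The compact sets $tK$ increase continuously with $t$, starting from $\{0\}$, and $t_0K$ contains one of the nodes $I_m$. So there is a least $t\in(0,t_0]$ for which $tK$ contains a node $V$. By Lemma 3 we have $t'K\subseteq F$ for all $0\le t'<t$. Hence $tK\subseteq F$, and in particular $V$ is visible from $0$.

From $V$ we can travel straight to $tr_mu_m$, and then follow the shortest path from $0$ through $I_m$ to $Ex_m$. Therefore
$$\gamma_{\mathcal B}(V,Ex_m)\le\|tr_mu_m-V\|+\gamma_{\mathcal B}(0,Ex_m)-tr_m .$$
Summing with the weights $w_m$ and using (2), we get
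$$f_{\mathcal B}(V)\le t\,h(V/t)+f_{\mathcal B}(0)-t\le f_{\mathcal B}(0)+(\lambda-1)\,t .$$
Finally $t=\sum_m w_mtr_m\le\sum_m w_m\|I_m\|\le f_{\mathcal B}(0)$, which gives $f_{\mathcal B}(V)\le\lambda f_{\mathcal B}(0)$. □

The constant $\rho(\gamma,w)$ cannot be improved for any single set of barriers.

**Theorem 2** *Fix a norm, positive weights $w$, and pairwise disjoint polygonal barriers with $F\ne\emptyset$. The smallest $c\ge1$ such that $z_G\le c\,z^*_{\mathcal B}$ for all positions of the existing facilities is*
$$\rho(\gamma,w)=\sup_u\lambda(u,w).$$
*In particular, it does not depend on the barriers.*

**Proof:** The displayed identity follows from Lemma 2 and from Theorem 1 applied without barriers. Theorem 1 also shows that $c=\rho(\gamma,w)$ is valid.

Conversely, take a problem without barriers, with weights $w$, existing facilities $Ex_m$ and optimal location $0$. Choose a disc with center $X_0$ disjoint from $\mathcal B$, and place existing facilities at $X_0+\varepsilon Ex_m$. For small $\varepsilon$ they lie in the disc. Their objective values are then $\varepsilon f(Ex_m)$, and $z^*_{\mathcal B}\le\varepsilon z^*$. The objective values of the barrier vertices stay bounded away from zero as $\varepsilon\to0$. Hence $z_G=\varepsilon\min_jf(Ex_j)$ for small $\varepsilon$, and every valid $c$ satisfies $\min_jf(Ex_j)\le c\,z^*$. □

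If the node may be chosen at random, the weights need not be known.

**Corollary 1** *Let $X$ lie in the component of $F$ containing the existing facilities. There is a probability distribution $(p_V)$ on the nodes visible from $X$ such that*
$$\sum_V p_V\,\gamma_{\mathcal B}(V,Ex_m)\le\rho(\gamma)\,\gamma_{\mathcal B}(X,Ex_m)\qquad\text{for all }m=1,\dots,M.$$

**Proof:** Consider the finite matrix with entries $a_{Vm}:=\gamma_{\mathcal B}(V,Ex_m)-\rho(\gamma)\gamma_{\mathcal B}(X,Ex_m)$, where $V$ ranges over the nodes visible from $X$. Theorem 1 gives $\min_V\sum_m w_ma_{Vm}\le0$ for all positive probability vectors $w$, and by continuity for all nonnegative ones. The minimax theorem yields $(p_V)$. □

This also covers the location–allocation problem with barriers (see Bischoff, Fleischmann and Klamroth 2009 [1]), in which $\sum_m w_m\min_{i}\gamma_{\mathcal B}(X_i,Ex_m)$ is minimized over a prescribed number of new facilities $X_i$. Round each $X_i$ that is used by Corollary 1 and keep the allocation. It follows that restricting all new facilities to $V(G)$ increases the optimal value by a factor of at most $\rho(\gamma)$.

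## 4 Sharp bounds for arbitrary norms

It remains to estimate $\rho(\gamma)$. Let $\alpha$ be the area of $U$, and define a second norm $\nu$ and a constant $\kappa$ by
$$\nu(X):=\frac{6}{\alpha^2}\int_U|\det(X,Y)|\,dY,\qquad \kappa:=\min_{\|X\|=1}\nu(X).$$
We write $\operatorname{per}_\gamma(K)$ and $\operatorname{per}_\nu(K)$ for the perimeters of a compact convex set $K$ in the two norms. A segment is regarded as a polygon with two edges. Clearly $\operatorname{per}_\nu(K)\ge\kappa\operatorname{per}_\gamma(K)$.

The first lemma is an elementary planar case of an inequality of Hensley 1980 [9].

**Lemma 4** *We have $\kappa\ge3/4$, and equality implies that $U$ is a parallelogram.*

**Proof:** Let $\|X\|=1$. After a linear map of determinant $1$ we may assume $X=(1,0)$. Let $c(t)$ be the length of the horizontal chord of $U$ at height $t$. Then $0\le c\le2$ and $\int c=\alpha$. Let $c_0(t):=2$ for $|t|\le\alpha/4$ and $c_0(t):=0$ otherwise. Since $\int c_0=\alpha$,
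$$\int|t|\,c(t)\,dt-\frac{\alpha^2}{8}=\int\Big(|t|-\frac\alpha4\Big)\big(c(t)-c_0(t)\big)\,dt\ \ge\ 0 .$$
Hence $\nu(X)\ge3/4$. Equality forces $c=c_0$ almost everywhere. The left and right endpoints of the chords are then a convex and a concave function of $t$ with constant difference. Both are therefore affine, and $U$ is a parallelogram. □

For points $A_1,\dots,A_M$ and probability vectors $w,v$ we denote the mean distance by
$$E(w,v):=\sum_{m,j}w_mv_j\|A_m-A_j\|.$$
The next two lemmas compare it with the perimeter from both sides.

**Lemma 5** *On the vertices of every convex polygon $K$ there is a probability vector $v$ with*
$$E(v,v)\ge\tfrac14\operatorname{per}_\nu(K).$$

**Proof:** Let $b:\mathbb R/\mathbb Z\to\partial U$ be a counterclockwise parametrization whose radius vector sweeps out area at a constant rate. Then $b$ is Lipschitz, $b(s+\frac12)=-b(s)$, and $\det(b(s),b'(s))=2\alpha$ almost everywhere. The substitution $Y=\tau b(s)$ has Jacobian $2\alpha\tau$ and gives
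$$\nu(X)=\frac4\alpha\int_0^1|\det(X,b(s))|\,ds.\tag{3}$$
Since tangent lines support $U$, we have for almost all $s$
$$\det(Y,b'(s))\le2\alpha\|Y\|\qquad\text{for all }Y\in\mathbb R^2.\tag{4}$$

Let $x(s)$ be a vertex of $K$ maximizing $\det(\,\cdot\,,b(s))$, chosen as a piecewise constant function of $s$. Let $v$ be the distribution of $x(s)$ for uniformly distributed $s$. Every ordered pair of distinct parameters can be written uniquely as $(s-t,s+t)$ with $s\in\mathbb R/\mathbb Z$ and $0<t<\frac12$, and this substitution has Jacobian $2$. By (4),
$$\begin{aligned}
E(v,v)&=2\int_0^{1/2}\!\!\int_0^1\|x(s+t)-x(s-t)\|\,ds\,dt\\
&\ge\frac1\alpha\int_0^{1/2}\!\!\int_0^1\det\big(x(s+t)-x(s-t),\,b'(s)\big)\,ds\,dt\\
&=\frac1\alpha\int_0^1\det\Big(x(s),\int_0^{1/2}\big(b'(s-t)-b'(s+t)\big)\,dt\Big)\,ds\\
&=\frac4\alpha\int_0^1\det(x(s),b(s))\,ds .
\end{aligned}$$
The values of the last integrand at $s$ and $s+\frac12$ add up to the difference between the maximum and the minimum of $\det(\,\cdot\,,b(s))$ on $K$. This difference is $\frac12\sum_e|\det(e,b(s))|$, where $e$ runs through the edge vectors of $K$. With (3) we obtain
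$$E(v,v)\ge\frac1\alpha\sum_e\int_0^1|\det(e,b(s))|\,ds=\frac14\sum_e\nu(e).$$
□

For the segment $K=[0,X]$ we have $E(v,v)\le\frac12\|X\|$. Lemma 5 thus gives $\nu(X)\le\|X\|$, and so $\kappa\le1$.

Part (a) of the next lemma is the classical inequality of negative type, and the representation by cuts used in the proof is also classical (see Deza and Laurent 1997 [4]).

**Lemma 6** *Let $A_1,\dots,A_M$ be points, not all equal, with convex hull $K$, and let $w,v$ be probability vectors.*

*(a) $E(w,w)+E(v,v)\le2E(w,v)$.*

*(b) There is a number $\mu$ with $0\le\mu\le\sum_m w_m\|A_m\|$ and*
$$E(w,w)\le2\mu-\frac{4\mu^2}{\operatorname{per}_\gamma(K)}.$$

**Proof:** Only the norms of the vectors $A_m$ and $A_m-A_j$ occur. They are preserved if $U$ is replaced by a symmetric inscribed polygon containing the nonzero ones among these vectors, scaled to norm $1$. The polar of this polygon is a symmetric polygon, hence a sum of segments. We may therefore assume $\|Y\|=\sum_k|\ell_k(Y)|$ with finitely many linear functions $\ell_k$.

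Let $\Omega$ be the set of pairs $(k,t)$ with $\min_m\ell_k(A_m)\le t<\max_m\ell_k(A_m)$, with Lebesgue measure on each of these intervals. Its total measure is $\frac12\operatorname{per}_\gamma(K)$. Put $A_0:=0$, and for $m=0,\dots,M$ let $\chi_m(k,t)$ be $1$ if $\ell_k(A_m)\le t$ and $0$ otherwise. For $m,j\ge1$,
$$\|A_m-A_j\|=\int_\Omega|\chi_m-\chi_j|,\qquad\|A_m\|\ge\int_\Omega|\chi_m-\chi_0|.$$
With $\varphi_w:=\sum_{m\ge1}w_m\chi_m$ it follows that
$$E(w,v)=\int_\Omega(\varphi_w+\varphi_v-2\varphi_w\varphi_v).$$
Thus $2E(w,v)-E(w,w)-E(v,v)=2\int_\Omega(\varphi_w-\varphi_v)^2\ge0$, which is (a).

For (b) let $q:=\min\{\varphi_w,1-\varphi_w\}$ and $\mu:=\int_\Omega q$. At each point of $\Omega$ the sum $\sum_m w_m|\chi_m-\chi_0|$ equals $\varphi_w$ or $1-\varphi_w$. Hence $\mu\le\sum_m w_m\|A_m\|$. Moreover $E(w,w)=2\int_\Omega(q-q^2)$, and the Cauchy–Schwarz inequality gives $\int_\Omega q^2\ge2\mu^2/\operatorname{per}_\gamma(K)$. □

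**Theorem 3** *For every norm in the plane,*
$$\frac4\pi\ \le\ \frac14\operatorname{per}_\nu(U)\ \le\ \rho(\gamma)\ \le\ 1+\sqrt{1-\kappa}\ \le\ \frac32 .$$
*We have $\rho(\gamma)=3/2$ if and only if $U$ is a parallelogram, and $\rho(\gamma)>4/\pi$ if $U$ is not an ellipse.*

**Proof:** For the upper bound it suffices by Theorem 2 to estimate $\lambda=\lambda(u,w)$ for positive $w$, and we may assume $\lambda>1$. Let $r$ be a minimizer in (1), let $A_m:=r_mu_m$, and let $K$ be the convex hull of these points. By Lemma 2, $E(w,v)=\lambda$ for *every* probability vector $v$, including $v=w$. In particular the points are not all equal, and Lemma 6(a) yields $E(v,v)\le\lambda$ for every $v$. By Lemma 5,
$$\lambda\ge\frac\kappa4\operatorname{per}_\gamma(K).$$
Inserting this into Lemma 6(b), we find $\mu\in[0,1]$ with
$$\lambda\le2\mu-\frac{\kappa\mu^2}{\lambda},\qquad\text{that is,}\qquad(\lambda-\mu)^2\le(1-\kappa)\mu^2 .$$
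Hence $\lambda\le1+\sqrt{1-\kappa}$. By Lemma 4 this is at most $3/2$, and it is smaller unless $U$ is a parallelogram. The four vertices of a parallelogram $U$ have mutual distances $2$. With equal weights they give $f(0)=1$ and $f(Ex_j)=3/2$ for all $j$.

For the lower bound let $K$ be a convex polygon with vertices $A_m\in\partial U$, and let the probability vector $w$ maximize $E(w,w)$. The first-order conditions give $\sum_m w_m\|A_m-A_j\|=E(w,w)$ whenever $w_j>0$. Take the vertices of positive weight as existing facilities. Since $f(0)=1$, Lemma 5 shows
$$\rho(\gamma)\ge E(w,w)\ge\tfrac14\operatorname{per}_\nu(K).$$
Letting $K$ tend to $U$ gives $\rho(\gamma)\ge\frac14\operatorname{per}_\nu(U)$.

Finally, let $\Gamma U$ be the centroid body of $U$, whose support function is $X\mapsto\frac1\alpha\int_U|\langle X,Y\rangle|\,dY$. The Busemann–Petty centroid inequality (Petty 1961 [13]) states that $\operatorname{area}(\Gamma U)\ge(\frac{4}{3\pi})^2\alpha$, with equality only if $U$ is an ellipse. The value $\nu(X)$ is $6/\alpha$ times this support function, evaluated at $X$ rotated by a right angle. Writing $V(\cdot,\cdot)$ for the mixed area and using Minkowski's inequality, we get
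$$\frac14\operatorname{per}_\nu(U)=\frac3\alpha V(U,\Gamma U)\ge\frac3\alpha\sqrt{\alpha\cdot\operatorname{area}(\Gamma U)}\ge\frac4\pi .$$
The last inequality is strict unless $U$ is an ellipse. □

Together with Theorem 1, this turns the upper bound of [8] into a two-sided estimate.

**Corollary 2** *For every norm and all pairwise disjoint polygonal barriers,*
$$\tfrac23\,z_G\le z^*_{\mathcal B}\le z_G .$$
*The factor $2/3$ can be improved for a given norm if and only if $U$ is not a parallelogram.*

Both bounds are obtained from $M$ single-source shortest path computations in $G$. For Euclidean distances, Theorem 1 and the result of [5] give the better estimate $z_G\le1.3631\,z^*_{\mathcal B}$.

## 5 A discretization of the worst case for block norms

The definition of $\rho(\gamma)$ allows any number of existing facilities in any directions. For block norms the fundamental directions $d=(d_1,\dots,d_\delta)$ suffice. The proof moves points along staircase paths, as used in Ward and Wendell 1985 [14] and in [8], with speeds taken from (1).

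**Theorem 4** *For every block norm,*
$$\rho(\gamma)=\max\Big\{\lambda(d,\bar w)\ :\ \bar w\in\mathbb R_+^\delta,\ \sum_{k=1}^\delta\bar w_k=1\Big\}.$$
*The ratio $\rho(\gamma)$ is attained by a problem without barriers in which the origin is optimal and the existing facilities lie on the rays $\{td_k:t>0\}$, at most one on each ray.*

**Proof:** By homogeneity, $\lambda(d,\bar w)$ is the infimum of $\max\{1,\max_jg_j(r)/\langle\bar w,r\rangle\}$ over all $r\ge0$ with $\langle\bar w,r\rangle>0$. For fixed $r$ this expression is continuous on the relatively open set of those $\bar w$ for which it is defined. So $\lambda(d,\cdot)$ is upper semicontinuous and has a maximum $\lambda^*$. Lemma 2 gives $\lambda^*\le\rho(\gamma)$.

For the converse consider any problem without barriers, with optimal location $0$. Write $Ex_m=\sum_kc_{mk}d_k$ with $c_{mk}\ge0$ and $\sum_kc_{mk}=\|Ex_m\|$. Starting from $A_1=\dots=A_M=0$ and $S=0$, we change the points $A_m$, the number $S$ and the nonnegative coefficients $c_{mk}$, while maintaining for all $j$
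$$Ex_j-A_j=\sum_kc_{jk}d_k,\qquad S+\sum_{m,k}w_mc_{mk}=f(0),\qquad\sum_mw_m\|A_m-A_j\|\le\lambda^*S.\tag{5}$$

Suppose that every $m$ still has an index $k(m)$ with $c_{m,k(m)}>0$. Put $\bar w_k:=\sum_{m:\,k(m)=k}w_m$, and let $r\in\mathbb R_+^\delta$ be a minimizer for $\lambda(d,\bar w)$. Since $\sum_mw_mr_{k(m)}=1$, there is a largest $t>0$ with $tr_{k(m)}\le c_{m,k(m)}$ for all $m$. Perform the updates
$$A_m\leftarrow A_m+tr_{k(m)}d_{k(m)},\qquad c_{m,k(m)}\leftarrow c_{m,k(m)}-tr_{k(m)},\qquad S\leftarrow S+t .$$
The two equations in (5) are preserved. The left side of the inequality grows by at most
$$t\sum_k\bar w_k\|r_kd_k-r_{k(j)}d_{k(j)}\|\le t\lambda^*,$$
so the inequality is preserved as well.

Each step reduces a positive coefficient to zero. After finitely many steps all coefficients of some $j$ vanish, so that $A_j=Ex_j$. Then (5) gives
$$f(Ex_j)\le\sum_mw_m\|A_m-A_j\|+\sum_mw_m\|Ex_m-A_m\|\le\lambda^*S+\big(f(0)-S\big)\le\lambda^*f(0).$$
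Hence $\rho(\gamma)=\lambda^*$.

By Theorem 3, $\lambda^*>1$. Take a maximizing $\bar w$, delete its zero entries and apply Lemma 2. This yields existing facilities $r_kd_k$ with $f(0)=1$ and $f(r_kd_k)=\rho(\gamma)>1$. The radii are therefore positive, and the definition of $\rho(\gamma)$ forces $z^*=1$. □

For fixed $\bar w$ the number $\lambda(d,\bar w)$ is the value of a linear program. One might expect that equal radii suffice in Theorem 4, as they do for the rectilinear norm and as conjectured in [6] for the Euclidean norm. This fails already for six fundamental directions.

**Example 2** Let $U$ be a regular hexagon with consecutive vertices $d_1,\dots,d_6$. For $r,s\ge0$ and $j\ne k$, the distance $\|rd_j-sd_k\|$ equals $\max\{r,s\}$ if $d_j$ and $d_k$ are adjacent, and $r+s$ otherwise.

Let $v$ be the uniform distribution on the six vertices. The mean distance to these vertices is $4/3$ at each vertex, and by convexity at most $4/3$ on $U$. For existing facilities on $\partial U$, Lemma 6(a) thus gives
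$$\min_jf(Ex_j)\le E(w,w)\le2E(w,v)-E(v,v)\le\tfrac43 .$$
So the ratio is at most $4/3$ whenever all existing facilities have the same distance from an optimal location.

Now place existing facilities at $\pm77d_1$, $\pm84d_2$ and $\pm90d_3$, with unnormalized weights $3$, $4$ and $5$, respectively. Then $f(0)=2034$, while
$$\begin{aligned}
f(\pm77d_1)&=3\cdot154+4\,(84+161)+5\,(90+167)=2727,\\
f(\pm84d_2)&=3\,(84+161)+4\cdot168+5\,(90+174)=2727,\\
f(\pm90d_3)&=3\,(90+167)+4\,(90+174)+5\cdot180=2727.
\end{aligned}$$
Hence $\rho(\gamma)\ge2727/2034=303/226>4/3$.

## 6 Conclusion and future research

For pairwise disjoint polygonal barriers, the worst-case relative error of the visibility graph bound is determined by the norm and the weights alone. It never exceeds $50\%$, and for block norms its largest value is attained with at most $\delta$ existing facilities.

The proofs in Section 3 do not use the symmetry of the norm. Theorems 1 and 2 therefore remain true for nonsymmetric gauges, if all distances are measured from the new facility to the existing ones. Section 4 does use symmetry, and a sharp bound in terms of the asymmetry of a gauge remains to be found.

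Theorem 4 reduces $\rho(\gamma)$ to a finite-dimensional optimization problem, but we have determined its value only for parallelograms. The regular hexagon is the first case to consider. It would also be useful to know how many sites have to be added to the visibility graph, independently of the weights, to lower the ratio to $1+\varepsilon$.
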